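# Soft Censoring: Bayesian Optimization under Arbitrary Query-Dependent Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian optimization (BO), the delay of an evaluation usually depends on the query, and some queries never return. Existing guarantees for delayed kernel and linear bandits either exclude this dependence or are governed by the slowest query. We show that a learner need pay only for the delays of the queries it is compared with.

Our method, *soft censoring*, subtracts from the posterior mean a small multiple of the posterior covariance with each pending query. Consider contextual Gaussian process bandits with $N$ actions, where an adaptive adversary chooses the contexts and a separate delay distribution for every action in every round. Against any sequence of actions, the expected regret is at most
$$10\sqrt{\lambda\,(NT/\rho+m^2)}+2T_{\rm slow}.$$
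Here $\lambda$ is a regularized information gain, and $T_{\rm slow}$ counts the rounds in which the comparator's action has probability less than $\rho$ of returning within $m$ rounds. For linear kernels, every term is optimal up to a factor of order $\sqrt{\log T}$.

For BO with fixed delay distributions, a second algorithm attains the delay-free rate plus the median delay near the optimum. For Matérn kernels, we determine the optimal trade-off among all response probabilities, up to logarithmic factors.

## 1. Introduction

BO optimizes an expensive black-box function with the help of a Gaussian process (GP) surrogate. When evaluations run in parallel, new queries must be chosen while earlier ones are pending. Verma, Dai and Low (2022) formalized this problem for random delays and proposed *censoring*, which treats a pending evaluation as if it had returned the minimum function value. They proved regret $\tilde O(\rho_m^{-1}\gamma_T(\sqrt T+m))$, where $\gamma_T$ is the information gain and $\rho_m$ is the probability of a response within $m$ rounds.

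Their proof uses one delay distribution for all queries, but the motivating applications do not have this property. Training time depends on the hyperparameters, and some training runs hang. Whether a patient reports back depends on the patient and the treatment.

Verma et al. remark that their bounds extend to such input-dependent delays. We show that this extension fails (Proposition 1). The best guarantee we know that allows input-dependent delays, for linear bandits with a fixed action set, pays for the delay of the slowest action (Schlisselberg, Zhang and Mansour, 2026). One suboptimal action that never responds makes it vacuous. This leads to our question:

***How should pending queries be treated when nothing is known about which queries will return?***

The difficulty is greatest with contexts. The set of actions that would respond can change arbitrarily in every round, so it cannot be learned. The natural benchmark, the best such action in each round, belongs to no small policy class. Moreover, any value imputed for a pending query spreads through the kernel to other queries. Our contributions are as follows.

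- **A regret bound with no assumption on the delay distributions** (Theorem 1). Soft censoring competes at a $\sqrt T$ rate with the best responsive action of each round, although it never finds out which actions are responsive. A round in which the comparator is slow costs only that round.
- **A matching lower bound** (Theorem 2). For linear kernels of dimension $n$, the minimax regret is $\tilde\Theta(\sqrt{nNT/\rho}+m\sqrt n+T_{\rm slow})$.
- **The delay-free rate for BO** (Theorem 3). Suppose that the delay distributions do not change over time. For every kernel and every partition of the domain into $N$ cells, we obtain regret $\tilde O(\sqrt{T\gamma_T}+N+m^\star)$. Here $m^\star$ is the largest median delay in the cell of the optimum, and it need not be known.
- **The price of unknown response probabilities** (Theorem 4). For Matérn kernels, our upper bound gives the optimal trade-off between promptly and rarely responding optima, up to logarithmic factors.

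## 2. Problem Setting

Let $\mathcal Q$ be a finite set of queries (actions), $\mathcal Z$ a set of contexts, and $T\ge2$ a known horizon. The unknown function $g$ lies in the separable reproducing kernel Hilbert space of a kernel $k$ on $\mathcal Z\times\mathcal Q$. We assume $\|g\|_k\le1$ and $k(u,u)\le1$, so $|g|\le1$. BO is the case of a single context, in which we write $f$ for $g$.

Round $t$ has three steps.

1. The environment reveals a context $z_t$. It secretly assigns to each $x\in\mathcal Q$ a distribution $\mathcal D_t(x)$ on $\{0,1,\dots,\infty\}$. These choices may be random and may depend on the past.
2. The learner selects $x_t$, and an unseen delay $d_t\sim\mathcal D_t(x_t)$ is drawn. We write $u_t=(z_t,x_t)$.
3. For each $s$ with $s+d_s=t$ in turn, the learner receives $(s,y_s)$, where $y_s=g(u_s)+\varepsilon_s$.

Conditionally on everything that happened before its delivery, $\varepsilon_s$ has mean zero and is $1$-sub-Gaussian. Thus delays may depend on the query, the context and $g$, but not on undelivered noise. In round $t$, a query $s<t$ is *completed* if $s+d_s<t$ and *pending* otherwise.

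**Responsive queries.** The learner fixes a partition of $\mathcal Q$ into $N$ *cells*. The default is singletons, so that $N=|\mathcal Q|$. For an integer $m\ge0$ and $\rho\in(0,1]$, a query is *$(m,\rho)$-responsive* in round $t$ if every $x$ in its cell satisfies $\mathcal D_t(x)(\{0,\dots,m\})\ge\rho$.

**Regret.** A *comparator* is a sequence $a=(a_t)$ in $\mathcal Q$, where $a_t$ may depend on $g$, $z_t$, $\mathcal D_t$ and the past. Its regret is
$$\mathfrak R_T(a)=\sum_{t=1}^T\big(g(z_t,a_t)-g(z_t,x_t)\big).$$
Let $T_{\rm slow}$ be the expected number of rounds in which $a_t$ is not $(m,\rho)$-responsive. Choosing optimal actions $a_t$ gives the usual regret $\mathfrak R_T$.

**Information gain.** Let $\gamma_T(\lambda)$ be the supremum of $\frac12\log\det(I+\lambda^{-1}\mathbf K)$ over kernel matrices of at most $T$ points, with repetitions allowed. Write $\gamma_T=\max\{1,\gamma_T(1)\}$. For $1\le\lambda\le T$ and a bounded domain of dimension $n$, $\gamma_T(\lambda)$ is

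- $O(n\log T)$ for linear kernels and $O(\log^{n+1}T)$ for the squared exponential kernel (Srinivas et al., 2010);
- $\tilde O((T/\lambda)^{n/(2\nu+n)})$ for the Matérn kernel of smoothness $\nu>1/2$ (Vakili et al., 2021; Iwazaki, 2025).

The notation $\tilde O$ hides powers of $\log(T|\mathcal Q|/\delta)$, where $\delta$ is the failure probability.

## 3. Contextual GP Bandits under Arbitrary Delays

### 3.1 Estimating the Function with Pending Queries

**Hard censoring.** The algorithms GP-UCB-SDF and GP-TS-SDF of Verma et al. use the observations only through the censored values $y_s\mathbb 1\{d_s\le\min(m,t-s)\}$. These values confound a low reward with a slow response, an obstacle that Manegueu et al. (2020) identified for delayed conversions.

**Proposition 1.** *Fix $m$. Every algorithm that uses only these censored values has expected regret at least $T/8$ on some three-query BO instance in which every query is $(m,1/2)$-responsive.*

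Leaving the posterior mean unchanged, as hallucination does (Desautels et al., 2014), is not a remedy. Take two uncorrelated queries with values $-1/2$ and $-3/4$, of which the second never returns. Its posterior mean stays at $0$, so it looks better forever.

**Soft censoring.** Fix any $\lambda$ with
$$\lambda\ge\max\{1,\ \log T,\ \gamma_T(\lambda)\}.$$
The choice $\max\{\gamma_T,\log T\}$ always works. For Matérn kernels, one can take the smaller value $\tilde O(T^{n/(2\nu+2n)})$.

Let $\mu_t$, $k_t$ and $\sigma_t$ be the GP posterior mean, covariance and standard deviation given the *completed* queries, with regularizer $\lambda$. For a weight $w>0$, define
$$\hat g_t(u)=\mu_t(u)-\frac w\lambda\sum_{s\text{ pending}}\chi_s\,k_t(u,u_s).\tag{1}$$
The flags $\chi_s\in\{0,1\}$ are set by the algorithm below. Equivalently, $\hat g_t$ minimizes
$$\lambda\|h\|_k^2+\sum_{s\text{ completed}}(h(u_s)-y_s)^2+2w\sum_{s\text{ pending}}\chi_s\,h(u_s).$$

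Hard censoring charges a pending query the full squared loss of a fictitious observation. Soft censoring charges a linear penalty, which adds no false precision and is withdrawn when the feedback arrives. Where data arrive, they outweigh the penalty. Where nothing arrives, the penalty accumulates and moves the learner away.

### 3.2 Algorithm

> **GP-SC (soft censoring).** Input: $\lambda$, $w$, $\rho$. Set $\eta=5w/\rho$. In round $t$:
>
> 1. From each cell, nominate a maximizer of $\mu_t(z_t,x)+3\sigma_t(z_t,x)$. With singleton cells, every action is nominated.
> 2. Draw $x_t$ among the nominees with probabilities
> $$p_t(x)=\frac{\eta}{c_t-\hat g_t(z_t,x)},$$
> where $c_t$ is the unique number that makes these positive with sum one.
> 3. Set $\chi_t=1$ if $\sum_xp_t(x)\hat g_t(z_t,x)\ge-1$, and $\chi_t=0$ otherwise.

Step 2 is inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), in the log-barrier form of Foster et al. (2020). Step 3 adds no new penalty when the predicted reward is below the trivial bound $-1$. The true minimum of $g$ is not needed.

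### 3.3 Regret Analysis

The following is our main result. The proofs for this section are in Appendix A.

**Theorem 1 (GP-SC).** *Let $m\ge0$ and $S=NT/\rho+m^2$. The following hold for every environment and every comparator $a$.*

*(a) With singleton cells and any $w>0$,*
$$\mathbb E\,\mathfrak R_T(a)\le\frac{3\lambda}{2w}+16wS+2T_{\rm slow}.$$
*In particular, $w=\frac14\sqrt{\lambda/S}$ gives*
$$\mathbb E\,\mathfrak R_T(a)\le10\sqrt{\lambda\,(NT/\rho+m^2)}+2T_{\rm slow}.$$

*(b) With any partition into $N$ cells and $w=4\lambda/\sqrt S$,*
$$\mathbb E\,\mathfrak R_T(a)\le160\,\lambda\sqrt{NT/\rho+m^2}+2T_{\rm slow}.$$

Standard analyses bound the prediction error on the queries played. That is impossible here, because those queries may never return. We bound only a signed quantity: the total error on the learner's queries minus the total error on the comparator's. The penalty controls the first part, and the comparator's responses control the second. One quadratic potential accounts for both.

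**Theorem 2 (Lower bound).** *Let $n\ge1$, $N\ge2$ and $m,T_0\ge0$ be integers, and let $T\ge\max\{n^2N/\rho,\ nm,\ T_0\}$. There is a linear kernel of dimension $n$ on $N$ actions, with singleton cells, for which the following holds. Every algorithm has an instance with an optimal comparator satisfying $T_{\rm slow}\le T_0$ and*
$$\mathbb E\,\mathfrak R_T\ge\tfrac1{72}\Big(\sqrt{nNT/\rho}+m\sqrt n+T_0\Big).$$

Since $\lambda=n\log(1+T)$ is admissible for this kernel, Theorem 1(a) is optimal up to a factor $O(\sqrt{\log T})$.

**Comparison with earlier bounds.** Part (b) does not depend on $|\mathcal Q|$. With one cell, it gives the guarantee that Verma et al. sought for input-dependent delays, with $\rho^{-1/2}$ in place of $\rho^{-1}$. With more cells, it tolerates arbitrary delays outside the comparator's cell. The delay term in part (a) is $m\sqrt\lambda$, compared with their $m\gamma_T/\rho_m$ for identically distributed delays.

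**The role of $m$.** The algorithm uses $m$ only to tune $w$. With $w=\frac14\sqrt{\lambda\rho/(NT)}$, part (a) gives $14\sqrt{\lambda NT/\rho}+2T_{\rm slow}$ simultaneously for all $m\le\sqrt{NT/\rho}$.

The theorem also covers a learner that can wait for only the $m$ most recent queries. Abandoning an older query, while keeping its penalty, amounts to making its delay infinite. This does not change which queries are $(m,\rho)$-responsive.

## 4. An Improved Algorithm for BO

Theorem 2 shows that $N$ must multiply $T$ when the responsive queries keep changing. Now consider BO with fixed, unknown distributions $\mathcal D(x)$. Given the query, the delay and the noise are independent of each other and of all other rounds. Let
$$\rho_m(x)=\min_{x'\text{ in the cell of }x}\mathcal D(x')(\{0,\dots,m\}).$$
Responsiveness can now be tested, and the cost of $N$ becomes additive.

Fix an integer *exploration budget* $B\ge1$ and $\delta\in(0,1)$. Set
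$$J=\lceil\log_2T\rceil,\qquad L=\lceil\log(4T|\mathcal Q|/\delta)\rceil,\qquad\beta=1+\sqrt{2L},$$
$$\Delta_j=2^{-j},\qquad b_j=2^jB,\qquad M_j=\min\{q\in\mathbb N:4\beta^2\gamma_q\le q\Delta_j^2\},\qquad\theta_j=\frac{8M_j+32NL}{b_j}.$$

The algorithm runs in epochs with *patience* $s=1,2,4,\dots$. An epoch has $H=4LJ$ slots of $2s$ rounds each. Every batch takes one slot, and its queries are started in the first $s$ rounds of that slot. A query *responds* if its delay is at most $s$. All rounds not used by a batch play an incumbent $\hat x$, which carries a lower bound $\ell$ on its value. Initially $\hat x$ is arbitrary and $\ell=-1$.

> **GP-PC (probe and certify), one epoch.** Set $A_1=\mathcal Q$. For levels $j=1,\dots,J$, as long as $b_j\le s$ and $\theta_j\le1$:
>
> 1. Set $U=A_j$. Repeat the following two batches $2L$ times. A batch is empty if $U$ is.
>    - **Probe.** For each cell $P$ that meets $U$, query $\lfloor b_j/N\rfloor$ independent uniform points of $U\cap P$. If a fraction less than $\theta_j/2$ of them respond, remove $P$ from $U$.
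>    - **Certify.** Query $b_j$ independent uniform points of $U$. Compute the GP posterior $\mu,\sigma$, with regularizer $1$, from the responses of this batch alone. Each $x\in U$ with $\beta\sigma(x)\le\Delta_j$ leaves $U$ with the *certificate* $\mu(x)-\Delta_j$.
> 2. Let $A_{j+1}$ consist of the points with a level-$j$ certificate of at least $\ell-2\Delta_j$.
>
> At the end of the epoch, if the largest certificate exceeds $\ell$, it becomes $\ell$ and its point becomes $\hat x$.

A query advances only by being certified, so a silent region cannot hold up progress elsewhere. The proofs for this section are in Appendix B.

**Theorem 3 (GP-PC).** *With probability at least $1-\delta$, the following holds simultaneously for all $x\in\mathcal Q$ and all integers $m\ge0$ and $q\ge1$. If $\rho_m(x)B\ge20\beta\sqrt{q\gamma_q}+16NL$, then*
$$\sum_{t=1}^T\big(f(x)-f(x_t)\big)\le81LJ^2B+64LJm+8\beta T\sqrt{\gamma_q/q}.$$

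Taking $q=T$ and $B=\lceil40\beta\sqrt{T\gamma_T}+32NL\rceil$ gives
$$\mathfrak R_T=\tilde O\big(\sqrt{T\gamma_T}+N+m^\star\big),\qquad m^\star=\min\{m:\rho_m(x^\star)\ge1/2\},$$
where $x^\star$ is any maximizer of $f$. Up to $\sqrt{T\gamma_T}$ cells therefore leave the rate unchanged. On a cube, only the delays in a neighbourhood of $x^\star$ matter, and this neighbourhood shrinks polynomially in $T$.

**The trade-off regarding $B$.** For a Matérn kernel, write $\rho=\rho_m(x^\star)$. Whenever $\rho B\ge32NL$, optimizing $q$ gives
$$\mathfrak R_T=\tilde O\big(B+m+T(\rho B)^{-\nu/(\nu+n)}\big).\tag{2}$$
The algorithm knows neither $m$ nor $\rho$.

Both (2) and its condition are optimal. To state this, let $\mathcal Q$ be the box centres of a regular grid on $[0,1]^n$ with between $T$ and $T^2$ boxes per axis. Let the cells be $N$ congruent subcubes made of whole boxes, with $N^{1/n}$ even. For a given algorithm, let $W(m,\rho)$ be its worst expected regret over instances in which some maximizer has $\rho_m(x^\star)\ge\rho$.

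**Theorem 4 (Lower bound).** *For each Matérn kernel there is $c>0$ such that, for all large $T$, every algorithm satisfies the following with $B=W(0,1)$. For all $m$ and $\rho$,*
$$W(m,\rho)\ge c\min\big\{T,\ B+m+T(\rho B)^{-\nu/(\nu+n)}\big\}.$$
*Moreover, $W(m,\rho)\ge cT$ whenever $\rho B\le cN$.*

Optimizing $B$ in both bounds shows that the minimax regret for a known $\rho$ is
$$\tilde\Theta\big(\min\{T,\ T(\rho T)^{-\nu/(2\nu+n)}+N/\rho+m\}\big).$$
In general, no algorithm attains this for every $\rho$ at once. A region that rarely responds must be explored heavily if it might contain the optimum, and this exploration is wasted when the optimum lies elsewhere.

## 5. Related Work

**Batch BO.** Pending queries have been handled by constant imputation (Ginsbourger et al., 2010), hallucination (Desautels et al., 2014) and local penalization (González et al., 2016). Equation (1) can be read as a local penalty whose shape is the posterior covariance. Regret analyses of parallel methods, such as Chan et al. (2021) and Takeno and Iwazaki (2026), depend on a bound on the number of pending queries. In our setting, this number can be linear in $T$.

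**Contextual GP bandits.** Shifting a regression estimate by a linear term is the idea behind reward-biased estimation (Hung et al., 2021), where the shift is optimistic. Using pessimism to compete with every policy covered by the data is a principle of offline reinforcement learning (Xie et al., 2021). Theorem 1 brings that principle online, where coverage is decided by an adversary and arrives late.

Our potential is in the spirit of perturbed-iterate analysis (Mania et al., 2017), and the large regularizer follows Whitehouse et al. (2023). Levy et al. (2025) combine regression oracles with adversarial delays. Their bounds involve the total delay of all rounds.

**Stochastic delayed feedback.** For identically distributed sub-exponential delays, Vakili et al. (2023) obtain $\tilde O(\sqrt{T\gamma_T}+\mathbb Ed)$ in BO. Howson et al. (2023) obtain $\tilde O(n\sqrt T+n^{3/2}\mathbb Ed)$ in contextual generalized linear bandits.

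For action-dependent delays in linear bandits, Schlisselberg et al. (2026) obtain $\tilde O(\sqrt{nT/\rho})$ plus the largest $\rho$-quantile of the delay over all actions. They also rule out bounds depending only on the optimal action's delay when the delay is proportional to the realized loss. Our model excludes that dependence.

For unstructured arms, Lancewicki et al. (2021) and Han (2026) give bounds involving only the delays of *suboptimal* arms. Van der Hoeven and Cesa-Bianchi (2022) study comparator-dependent bounds for adversarial losses. Iwazaki et al. (2023) study BO with a fixed unknown failure region.

**Tools for Section 4.** GP-PC builds on batched elimination (Li and Scarlett, 2022) and on uniform sampling as an experimental design (Cohen et al., 2015; Salgia et al., 2024). Theorem 4 combines bump constructions (Bull, 2011; Scarlett et al., 2017) with a Pareto argument in the style of Lattimore (2015).

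## 6. Conclusion

A small linear penalty on pending queries lets the learner compete with any responsive sequence of actions, however the other actions behave. When the delay distributions are fixed, probing removes the multiplicative cost of finding responsive queries.

Three questions remain. Our results exclude delays that depend on the realized noise. Theorem 1 takes $\rho$ as an input, and we do not know the contextual analogue of the trade-off in Theorem 4. Finally, we have shown the contextual delay term to be optimal only for linear kernels with singleton cells.

---

# Appendix

## A. Proofs for Section 3

### A.1 Proof of Proposition 1

Take $\mathcal Q=\{1,2,3\}$, the identity kernel and Bernoulli feedback. In the first instance, $f=(1/2,1/4,0)$. Query 1 has delay $0$ or $m+1$ with equal probability, and the other queries have delay $0$. The second instance exchanges queries 1 and 2.

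In both instances, the censored value is Bernoulli$(1/4)$ at queries 1 and 2, is zero at query 3, and never changes afterwards. The learner's queries therefore have the same law in both. The two gaps of each query sum to at least $1/4$, so the two expected regrets sum to at least $T/4$. ∎

### A.2 Proof of Theorem 1

Let $\varphi(u)=k(u,\cdot)$, $\varphi_t=\varphi(u_t)$ and $\gamma=\gamma_T(\lambda)\le\lambda$. For all $t\ge1$, including $t>T$, put
$$V_t=\lambda I+\sum_{s\le T:\ s+d_s<t}\varphi_s\otimes\varphi_s,\qquad\|\varphi\|_t=\|V_t^{-1/2}\varphi\|.$$
Then $k_t(u,u')=\lambda\langle\varphi(u),V_t^{-1}\varphi(u')\rangle$, and (1) gives
$$V_t(\hat g_t-g)=-\lambda g+\sum_{s\text{ completed}}\varepsilon_s\varphi_s-w\sum_{s\text{ pending}}\chi_s\varphi_s.\tag{3}$$

Add the terms $\varphi_s\otimes\varphi_s$ one at a time, in order of delivery. If $V$ is the operator just before query $s$ is delivered, put $\tau_s=\langle\varphi_s,V^{-1}\varphi_s\rangle$. The matrix determinant lemma gives
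$$\sum_{s:\,d_s<\infty}\frac{\tau_s}{1+\tau_s}\le\sum_{s:\,d_s<\infty}\log(1+\tau_s)\le2\gamma.\tag{4}$$

Let $\mathbb E_t$ denote expectation given everything before $x_t$ is drawn. Let $I_t$ indicate that $a_t$ is $(m,\rho)$-responsive.

If $I_t=1$, let $a'_t$ be the nominee of the cell of $a_t$, and put
$$r_t=\mathcal D_t(a'_t)(\{0,\dots,m\})\ge\rho,\qquad\omega_t=\frac{\mathbb 1\{x_t=a'_t,\ d_t\le m\}}{p_t(a'_t)\,r_t}.$$
If $I_t=0$, put $a'_t=a_t$ and $\omega_t=0$, and read $I_t/p_t(a'_t)$ as zero. The weights $\omega_t$ are used only in the analysis. They satisfy
$$\mathbb E_t\omega_t=I_t,\qquad\rho\,\mathbb E_t\omega_t^2\le\frac{I_t}{p_t(a'_t)},\qquad\mathbb E_t(\omega_t-\chi_t)^2\le\mathbb E_t\omega_t^2+1-I_t.\tag{5}$$
The last inequality uses that $\chi_t$ is determined before $x_t$ is drawn.

Put $\Omega=\mathbb E\sum_{t\le T}\omega_t^2$. Some nominee has probability at least $1/N$, so every nominee satisfies $1/p_t(x)\le N+2\|\hat g_t\|/\eta$. This bound is integrable by (3), and hence $\Omega<\infty$.

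Finally, define $\bar\varphi_t=\sum_xp_t(x)\varphi(z_t,x)$ and
$$v_t=\mathbb E_t[(\omega_t-\chi_t)\varphi_t]=I_t\,\varphi(z_t,a'_t)-\chi_t\bar\varphi_t.$$
Note that $\|v_t\|\le2$.

The first lemma bounds the uncertainty along the comparator.

**Lemma 1.** $\ \mathbb E\sum_{t\le T}\omega_t\|\varphi_t\|_t\le\sqrt\lambda\,\big(m+1+6\sqrt\Omega\big)$.

*Proof.* Work pathwise in the span of $\varphi_1,\dots,\varphi_T$. By operator monotonicity, $V_j^{-1/2}-V_{j+1}^{-1/2}$ is positive semidefinite. Its operator norm is therefore at most its trace, which we call $\kappa_j$. Hence
$$\|\varphi_t\|_t\le\|\varphi_t\|_{t+m+1}+\sum_{j=t}^{t+m}\kappa_j.$$

If $\omega_t>0$, then query $t$ is included in $V_{t+m+1}$, so $\|\varphi_t\|_{t+m+1}^2\le\tau_t/(1+\tau_t)$. By (4) and Cauchy–Schwarz,
$$\mathbb E\sum_t\omega_t\|\varphi_t\|_{t+m+1}\le\sqrt{2\gamma\Omega}\le\sqrt{2\lambda\Omega}.$$

Let $\lambda e_i$ be the eigenvalues of $\lim_jV_j$. Since $1-e_i^{-1/2}\le\frac12\log e_i$,
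$$\sum_j\kappa_j=\lambda^{-1/2}\sum_i\big(1-e_i^{-1/2}\big)\le\gamma/\sqrt\lambda\le\sqrt\lambda.$$

Let $Y=\max_{j\le T}\big|\sum_{t\le j}(\omega_t-I_t)\big|$. Doob's $L^2$ inequality gives $\mathbb EY\le2\sqrt\Omega$. The weights of any $m+1$ consecutive rounds sum to at most $m+1+2Y$. Exchanging the order of summation,
$$\mathbb E\sum_t\omega_t\sum_{j=t}^{t+m}\kappa_j\le\sqrt\lambda\,\big(m+1+4\sqrt\Omega\big).$$
Add the two bounds and use $4+\sqrt2\le6$. ∎

The second lemma is the signed error bound.

**Lemma 2.** $\ \mathbb E\sum_{t\le T}\langle v_t,g-\hat g_t\rangle\le\dfrac{3\lambda}{2w}+w\big(4\Omega+16m^2+T_{\rm slow}\big)$.

*Proof.* At any moment, let $V$ be the current operator, and define
$$Z=-\lambda g+\sum_{s\text{ completed}}\varepsilon_s\varphi_s+w\sum_{s\text{ pending}}(\omega_s-\chi_s)\varphi_s,\qquad\Psi=\tfrac12\langle Z,V^{-1}Z\rangle.$$
Here a query counts as pending from its start until its delivery. The potential $\Psi$ is nonnegative, is integrable because $\Omega<\infty$, and is initially at most $\lambda/2$.

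By (3), just before $x_t$ is drawn,
$$V_t^{-1}Z=\hat g_t-g+wV_t^{-1}G_t,\qquad G_t=\sum_{s\text{ pending}}\omega_s\varphi_s.$$

*Starting query $t$.* This adds $w(\omega_t-\chi_t)\varphi_t$ to $Z$ and leaves $V$ unchanged. Since $\|\varphi_t\|_t\le1$, the conditional expected change in $\Psi$ is at most
$$w\langle v_t,\hat g_t-g\rangle+w^2\langle v_t,V_t^{-1}G_t\rangle+\tfrac12w^2\,\mathbb E_t(\omega_t-\chi_t)^2.$$

*Delivering query $s$.* This adds $\varphi_s\otimes\varphi_s$ to $V$ and $\xi\varphi_s$ to $Z$, where $\xi=\varepsilon_s-w(\omega_s-\chi_s)$. Let $\zeta=\langle\varphi_s,V^{-1}Z\rangle$ before the update. By the Sherman–Morrison formula, $\Psi$ changes by exactly
$$\frac12\Big(\xi^2-\frac{(\zeta-\xi)^2}{1+\tau_s}\Big).$$

Condition on everything before this delivery. Then $\zeta$, $\tau_s$, $\omega_s$ and $\chi_s$ are fixed, and $\varepsilon_s$ has mean zero and some variance $\varsigma^2\le1$. Thus $\xi^2$ has mean $\varsigma^2+w^2(\omega_s-\chi_s)^2$, while $(\zeta-\xi)^2$ has mean at least $\varsigma^2$. The conditional expected change in $\Psi$ is at most
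$$\tfrac12w^2(\omega_s-\chi_s)^2+\frac{\tau_s}{2(1+\tau_s)}.$$

*Summing.* Add all changes up to the end of round $T$, and use (4), (5) and $\Psi\ge0$. This gives
$$\mathbb E\sum_t\langle v_t,g-\hat g_t\rangle\le\frac{\lambda/2+\gamma}{w}+w(\Omega+T_{\rm slow})+w\,\mathbb E\sum_t\langle v_t,V_t^{-1}G_t\rangle.$$

A query with $\omega_s>0$ appears in $G_t$ for at most $m$ values of $t$. Also $\|v_t\|_t\le2/\sqrt\lambda$, and $\|\varphi_s\|_t\le\|\varphi_s\|_s$ for $t\ge s$. By Lemma 1,
$$\mathbb E\sum_t\langle v_t,V_t^{-1}G_t\rangle\le\frac{2m}{\sqrt\lambda}\,\mathbb E\sum_s\omega_s\|\varphi_s\|_s\le2m(m+1)+12m\sqrt\Omega\le16m^2+3\Omega.$$
The lemma follows because $\gamma\le\lambda$. ∎

**Proof of Theorem 1.** Write $\hat y_t=\langle\bar\varphi_t,\hat g_t\rangle$ and $\bar y_t=\langle\bar\varphi_t,g\rangle$ for the predicted and true mean rewards of round $t$. Suppressing the context,
$$g(a'_t)-\bar y_t+\langle v_t,\hat g_t-g\rangle=\big[I_t\,\hat g_t(a'_t)+(1-I_t)g(a'_t)\big]-\big[\chi_t\hat y_t+(1-\chi_t)\bar y_t\big].$$

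By the definition of $\chi_t$ and the bound $\bar y_t\ge-1$, the second bracket is at least $\max\{\hat y_t,-1\}$. The definition of $p_t$ gives $\hat g_t(x)-\hat y_t=\eta N-\eta/p_t(x)$ for every nominee $x$. Using (5), we obtain
$$g(a'_t)-\bar y_t\le\langle v_t,g-\hat g_t\rangle+\eta NI_t-\eta\rho\,\mathbb E_t\omega_t^2+2(1-I_t).$$

Sum over $t$, take expectations and apply Lemma 2. We have $\eta\rho=5w$ and
$$\eta N(T-T_{\rm slow})+wT_{\rm slow}\le5wNT/\rho.$$
Therefore
$$\mathbb E\,\mathfrak R_T(a')\le\frac{3\lambda}{2w}+16wS+2T_{\rm slow}-w\Omega.\tag{6}$$
With singleton cells, $a'=a$. This proves (a).

For (b), apply the self-normalized inequality in Hilbert space (Abbasi-Yadkori, 2012; Whitehouse et al., 2023) to the sequence of deliveries. It states that, with probability at least $1-1/T$,
$$\Big\|\sum_{s\text{ completed}}\varepsilon_s\varphi_s\Big\|_t^2\le\log\det(V_t/\lambda)+2\log T\qquad\text{for all }t.$$
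The right side is at most $4\lambda$, and $\|\lambda g\|_t\le\sqrt\lambda$. On this event, therefore,
$$|\mu_t(u)-g(u)|\le3\sqrt\lambda\,\|\varphi(u)\|_t=3\sigma_t(u)\qquad\text{for all }t,u.$$

The nomination rule then gives $g(z_t,a_t)-g(z_t,a'_t)\le6I_t\sigma_t(z_t,a'_t)$. Moreover, $I_t\sigma_t(z_t,a'_t)=\sqrt\lambda\,\mathbb E_t[\omega_t\|\varphi_t\|_t]$. The failure event contributes at most $2$, so Lemma 1 yields
$$\mathbb E\big[\mathfrak R_T(a)-\mathfrak R_T(a')\big]\le6\lambda(m+1)+36\lambda\sqrt\Omega+2.$$

Add (6), and use $36\lambda\sqrt\Omega-w\Omega\le324\lambda^2/w$ and $6\lambda(m+1)+2\le14\lambda\sqrt S$. With $w=4\lambda/\sqrt S$, the total is at most $(\frac38+64+81+14)\lambda\sqrt S+2T_{\rm slow}$. ∎

### A.3 Proof of Theorem 2

Give the actions signs $\iota_x\in\{\pm1\}$, with at least $\lfloor N/2\rfloor\ge N/3$ actions of each sign. Contexts are standard basis vectors of $\mathbb R^n$, the features are $\varphi(z,x)=\iota_xz$, and the noise is standard Gaussian. For $\Delta\le n^{-1/2}$, draw the parameter of $g$ uniformly from $\{\pm\Delta\}^n$.

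Present the basis vectors in $n$ consecutive blocks of $\lfloor T/n\rfloor$ rounds, with arbitrary contexts afterwards. In every round, the environment secretly and uniformly selects one action of each sign. These two actions have delay $m$ with probability $\rho$, and infinite delay otherwise. All other actions have infinite delay.

Some optimal action is thus always responsive. Whatever the learner plays returns with probability at most $3\rho/N$.

Consider the $j$-th round of block $i$, and flip the $i$-th coordinate of the parameter. Each response from this block contributes $2\Delta^2$ to the Kullback–Leibler divergence between the two laws of the learner's history. The divergence is therefore at most
$$(j-1-m)_+\cdot6\rho\Delta^2/N.$$
While this is at most $1/2$, Pinsker's inequality shows that the learner picks the wrong sign with probability at least $1/4$, at a cost of $2\Delta$. The average regret is at least
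$$\frac{\Delta n}2\min\Big\{\lfloor T/n\rfloor,\ m+\frac N{12\rho\Delta^2}\Big\}.$$
The choice $\Delta=n^{-1/2}$ gives at least $m\sqrt n/2$. The choice $\Delta=\sqrt{nN/(\rho T)}$ gives at least $\sqrt{nNT/\rho}/24$.

For the last term, use one context and $g=\pm\iota_x$. Let the first $T_0$ queries never return, and let later queries return at once. The average regret is at least $T_0$.

The largest of the three bounds is at least their mean. ∎

## B. Proofs for Section 4

### B.1 Proof of Theorem 3

Within an epoch, let $r(x)$ be the probability that $x$ responds, and let $r(U)=\sum_{x\in U}r(x)$. A level-$j$ probe is *correct* if it keeps every cell on whose intersection with $U$ the average of $r$ is at least $\theta_j$, and removes every cell for which this average is at most $\theta_j/4$.

**Lemma 3.** *With probability at least $1-\delta$, the following hold during the first $T$ rounds.*

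1. *All probes are correct.*
2. *Every level-$j$ certificate of a point $x$ lies in $[f(x)-2\Delta_j,\ f(x)]$.*
3. *Every completed level ends with $U=\emptyset$.*

*Proof.* (1) Since $\theta_j\le1$, we have $b_j\ge N$, and hence $\lfloor b_j/N\rfloor\theta_j\ge16L$. By the multiplicative Chernoff bounds, a probe errs on a given cell with probability at most $e^{-L}$.

(2) Condition on the points that respond in a certification batch, and let $V=I+\sum_i\varphi_i\otimes\varphi_i$. Their noises remain independent and sub-Gaussian. The bias of $\mu(x)$ has absolute value $|\langle\varphi(x),V^{-1}f\rangle|\le\sigma(x)$. The noise coefficients $\langle\varphi(x),V^{-1}\varphi_i\rangle$ have squared sum at most $\sigma^2(x)$. Thus $|\mu(x)-f(x)|\le\beta\sigma(x)$, except with probability $2e^{-L}$ for each $x$.

(3) Condition on a nonempty set $U$ at the start of a certification batch, and let $U'$ be what remains afterwards. Call the $i$-th draw *novel* if it responds and its posterior standard deviation, given the responding draws before it, exceeds $\Delta_j/\beta$.

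There are fewer than $M_j$ novel draws. Otherwise, the first $M_j$ of them alone would have information gain greater than
$$\tfrac12M_j\log(1+\Delta_j^2/\beta^2)\ge\frac{M_j\Delta_j^2}{4\beta^2}\ge\gamma_{M_j},$$
which is impossible.

Posterior variances decrease as points are added, so each draw is novel with probability at least $\mathbb E\,r(U')/|U|$. Summing over the $b_j$ draws,
$$\mathbb E\,r(U')\le\frac{M_j|U|}{b_j}\le\frac{\theta_j|U|}8.$$
If the next probe is correct, the set that survives it has size at most $4r(U')/\theta_j$.

Let $X_i$ be $|U|$ after the $i$-th probe of the level if the first $i$ probes are correct, and $0$ otherwise. We have shown that $\mathbb EX_{i+1}\le\frac12\mathbb EX_i$. Hence
$$\mathbb P(X_{2L}\ge1)\le2^{1-2L}|\mathcal Q|\le e^{-L}|\mathcal Q|.$$

There are at most $T$ batches and at most $T$ levels, and $N\le|\mathcal Q|$. The total failure probability is at most $4T|\mathcal Q|e^{-L}\le\delta$. ∎

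**Proof of Theorem 3.** Work on the event of Lemma 3. Let $\ell_t$ be the value of $\ell$ in round $t$; it is nondecreasing and lies in $[-1,1]$. We bound the two sums in
$$\sum_t\big(f(x)-f(x_t)\big)=\sum_t\big(\ell_t-f(x_t)\big)+\sum_t\big(f(x)-\ell_t\big).$$

*First sum.* Rounds that play the incumbent contribute at most zero. Every point of $A_j$ has value at least $\ell-4\Delta_j$. This is trivial for $j=1$, and follows from Lemma 3(2) for $j>1$. Each batch therefore contributes at most $4\Delta_jb_j=4B$. At most $J$ epochs are started, so the first sum is at most $4HJB$.

*Second sum.* Let $j^\star$ be the largest $j\in\{1,\dots,J\}$ with $\Delta_j\ge2\beta\sqrt{\gamma_q/q}$, or $0$ if there is none.

For $1\le j\le j^\star$, the integer $\lceil4\beta^2\gamma_q/\Delta_j^2\rceil$ is at most $q$, so it satisfies the inequality defining $M_j$. Hence $M_j\le5\beta^2\gamma_q/\Delta_j^2$, and
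$$\theta_j=\frac{(8M_j+32NL)\Delta_j}B\le\frac{20\beta\sqrt{q\gamma_q}+16NL}B\le\rho_m(x).$$

Fix such a $j$, and consider a completed epoch with patience $s\ge m+b_j$. Levels $1,\dots,j$ are run, and none of their probes removes the cell of $x$. By Lemma 3(3), $x$ is certified at each of these levels that it enters. If it fails to advance from one of them, Lemma 3(2) gives $f(x)<\ell$. Otherwise, it receives a certificate of at least $f(x)-2\Delta_j$. In both cases, the epoch ends with $\ell\ge f(x)-2\Delta_j$.

The first such epoch ends by round $8H(m+b_j)$. Since $f(x)-\ell_t\le2\Delta_0$ always holds, and $\Delta_i=\Delta_{j^\star}+\sum_{j=i+1}^{j^\star}\Delta_j$ for $0\le i\le j^\star$,
$$f(x)-\ell_t\le2\Delta_{j^\star}+\sum_{j=1}^{j^\star}2\Delta_j\,\mathbb 1\{t\le8H(m+b_j)\}.$$
The second sum is thus at most $2T\Delta_{j^\star}+16Hm+16HJB$.

By the choice of $j^\star$, we have $2T\Delta_{j^\star}\le2+8\beta T\sqrt{\gamma_q/q}$. Substituting $H=4LJ$ and using $2\le LJ^2B$ completes the proof. ∎

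### B.2 Proof of Theorem 4

Use standard Gaussian noise. Fix a smooth function $\psi$ with values in $[0,1]$ that is supported in $(0,1)^n$ and equals $1$ on $[1/4,3/4]^n$. Let $\psi_C$ be its rescaling to a cube $C$ of side $h\le1$. The Matérn norm is equivalent to the Sobolev norm of order $\nu+n/2$, so $\|\psi_C\|_k\le c_1h^{-\nu}$ for a constant $c_1$ (Bull, 2011).

Let $C^-=[0,1/2]^n$ and $C^+=[1/2,1]^n$. Split the domain into left and right halves along the first coordinate. Each half is a union of cells.

For $h\in\{1/2,1/4,1/6,\dots\}$, tile $C^+$ by $(2h)^{-n}$ cubes $C$ of side $h$, and put
$$\Delta=\frac{h^\nu}{3c_1},\qquad f_0=\Delta\psi_{C^-},\qquad f_C=f_0+2\Delta\psi_C.$$
These functions have norm at most $1$. If $h\ge2/T$, each bump attains the value $1$ on $\mathcal Q$.

*A common step.* Clearly $W(m,\rho)\ge B$. Call an instance a *base instance* if its function is $f_0$ and its left half responds at once. Let $X$ count the queries in the right half. In a base instance, $\mathbb EX\le B/\Delta$, whatever the delays on the right.

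Suppose that an instance with function $f_C$ and $\rho_0(x^\star)\ge\rho$ produces a history within total variation $1/4$ of that of a base instance. We claim that
$$W(m,\rho)\ge\Delta T/8.\tag{7}$$
This is immediate if $B\ge\Delta T/8$. Otherwise, Markov's inequality gives $\mathbb P(X\ge T/2)\le1/4$ in the base instance. In the other instance, $X<T/2$ then has probability at least $1/2$, and each query on the left costs at least $\Delta$. This proves (7).

*The trade-off term.* In both instances, let each query on the right respond at once with probability $\rho$, and never otherwise. Under $f_0$, some tile $C$ receives at most $(2h)^nB/\Delta$ queries in expectation. The Kullback–Leibler divergence from the base instance to the instance with $f_C$ is therefore at most
$$2\Delta^2\cdot\rho\,(2h)^nB/\Delta=O(\rho Bh^{\nu+n}).$$

Choose the largest admissible $h$ for which this is at most $1/8$. Then $h\ge c_2\min\{1,(\rho B)^{-1/(\nu+n)}\}$ for a constant $c_2>0$. Since $B\le2T$ and $\nu+n>1$, we have $h\ge2/T$ for large $T$. Pinsker's inequality and (7) give
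$$W(m,\rho)\ge c_3T\min\{1,(\rho B)^{-\nu/(\nu+n)}\}.$$

*The condition on $N$.* Take $h=1/2$, so that $C=C^+$ and $\Delta$ is a constant. In the base instance, let the right half never respond.

A constant fraction of $\mathcal Q$ maximizes $f_C$, so at least $c_4N$ cells contain a maximizer. One of these cells, $P$, receives at most $B/(c_4N\Delta)$ queries in expectation in the base instance.

In the alternative instance, the function is $f_C$. Queries in $P$ respond at once with probability $\rho$, and there are no other responses on the right. The two histories can be coupled to agree until the first response from $P$. Their total variation is thus at most $\rho B/(c_4N\Delta)$. If $\rho B\le c_4N\Delta/4$, then (7) gives $W(m,\rho)\ge\Delta T/8$.

*The delay term.* Keep $h=1/2$, let all delays equal $m$, and let $f$ be $\Delta\psi_{C^-}$ or $\Delta\psi_{C^+}$ with equal probability. No feedback is available in the first $\min\{m,T\}$ rounds, so $W(m,\rho)\ge\Delta\min\{m,T\}/2$.

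Together with $W(m,\rho)\ge B$, these bounds prove the theorem. ∎
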